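# The Price of Perfect Privacy for Unknown Markovian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples of a Markov chain must be erased to hide its initial state perfectly when the transition matrix is unknown. For a known matrix, Ye, Liu, Parag and El Rouayheb showed that an initial window is optimal, and that its mean length is at most a constant $D$ depending on the chain. For an unknown matrix we find two regimes. Uniformly in the record length, the optimal cost is the cover time plus $D$, up to logarithmic factors. For long records, the cost is the $L^\infty$ mixing time, up to factors depending only on the alphabet size. The lower bounds hold for every ergodic chain, and each upper bound is achieved by one mechanism that knows nothing about the chain. Consequently, a longer record can require far fewer erasures, and window mechanisms can be suboptimal by an unbounded factor.

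## I. Introduction

A data owner wishes to publish a trajectory $X_0,\dots,X_N$ of a Markov chain without revealing anything about $X_0$. Each sample is either published as it is or erased. Ye, Liu, Parag and El Rouayheb [1] showed that a bounded expected number of erasures suffices, and related the length of the erased window to strong stationary times (SSTs).

Their erasure probabilities are computed from the transition matrix $P$. An owner usually has only an estimate of $P$, and an arbitrarily small error can destroy exact independence. We therefore require one mechanism to be perfectly private for every $P$, and ask which parameter of the chain then determines the number of erasures.

The answer depends on the record length. Consider
$$P=\begin{pmatrix}1-\epsilon&\epsilon\\ 1/2&1/2\end{pmatrix},\qquad \epsilon\to0. \tag{1}$$
If $P$ is known, fewer than two erasures suffice on average. If it is unknown, our results show that the optimal cost rises to $1/\epsilon$, up to logarithms, and then falls to $\Theta(\log(1/\epsilon))$ as $N$ grows. The decrease is possible only by erasing samples in the interior of the record.

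### A. Related Works

The closest works are [1] and [2], which solve the problem for known $P$. Model mismatch is considered in [2], where the resulting leakage is bounded by a divergence between the assumed and true laws. Local redaction for a known chain is optimized in [3]. Privacy over a family of distributions is studied in [4], and for families of Markov chains in [5]. The mechanisms in [3]–[5] work with a leakage budget, whereas ours have zero leakage.

An unknown chain can be sampled exactly from its stationary law [6], within the order of the cover time [7]. However, Crank and Fill [8] proved that, from a single trajectory, such a sample cannot be made independent of the stopping time. Thus no stopping rule is an SST for every chain, and these samplers do not give private mechanisms.

We borrow several ideas. The use of transition counts to remove dependence on $P$ appears in Elias [9], and polynomial identities give the impossibility result in [8]. Our stopping rule adapts the filling scheme [10] and the minimum-over-secrets rule of [1], [2]. Exchanging the tails of two paths is the argument of Karlin and McGregor [11]. Controlling strong mixing through escape from small sets is in the spirit of Hermon and Peres [12].

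### B. Contributions

*Records of any length.* We construct a loop-excision mechanism whose cost is at most the hitting time plus $D$, up to logarithmic factors. No mechanism has a bound, uniform in $N$, of smaller order than the cover time plus $D$.

*Long records.* We construct a deterministic decoy mechanism whose limiting cost on $n$ states is $O(n\,t_\infty\log n)$, where $t_\infty$ is the $L^\infty$ mixing time. Every mechanism costs $\Omega(n+t_\infty/\log n)$.

The lower bounds rest on an algebraic characterization of privacy for unknown chains.

## II. Problem Setting

Let $\mathcal X=\{1,\dots,n\}$ with $n\ge2$. A mechanism is a channel $K(y\mid w)$ from trajectories $w\in\mathcal X^{N+1}$ to outputs with $y_t\in\{w_t,*\}$. Write $\mathbb P_x$ for probabilities given $X_0=x$.

The mechanism is *private at $P$* if $\mathbb P_x(Y=y)$ does not depend on $x$ for any $y$. Equivalently, $I(X_0;Y)=0$ for every initial law. It is *universal* if it is private at every stochastic matrix. It is a *window mechanism* if the released positions always form an interval, possibly empty.

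The distortion $d_H$ is the number of erasures. We evaluate it at irreducible aperiodic matrices $P$, with stationary law $\pi$, and define
$$U_N(P)=\inf_{K\text{ universal}}\mathbb E[d_H].$$
Lower bounds on $U_N(P)$ therefore apply even to universal mechanisms tuned to the true $P$.

Let $\alpha_t=\sum_z\min_xP^t(x,z)$. By [1, Theorem 2] and [2], every mechanism private at $P$ satisfies
$$\mathbb E[d_H]\ge\sum_{t=0}^N(1-\alpha_t), \tag{2}$$
and equality is achievable when $P$ is known. We put $D=\sum_{t\ge0}(1-\alpha_t)$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

## III. Background on Types and Time Scales

The *type* of a path is its array of transition counts. Its *length* is its number of steps. A *loop at $s$* is a path from $s$ to $s$.

Let $M$ be an $n\times n$ matrix of commuting indeterminates. A path $w$ of type $T$ has weight $M(w)=M(T)=\prod_tM_{w_{t-1}w_t}$. The entry $M^k_{xz}$ of $M^k$ is the total weight of paths of length $k$ from $x$ to $z$. We write $f[T]$ for the coefficient of $M(T)$ in a polynomial $f$.

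**Example.** The trajectories $1121$ and $2112$ have the same type. Map both to $(*,1,*,*)$, and erase every other trajectory completely. This is a universal mechanism for $n=2$, $N=3$.

Let $H_s=\min\{t\ge0:X_t=s\}$, and define
$$t_{\rm hit}=\max_{x,s}\mathbb E_xH_s,\qquad t_{\rm cov}=\max_x\mathbb E_x\max_sH_s,\qquad t_*=t_{\rm hit}+D.$$
Let $t_\infty$ be the least $t$ such that
$$\tfrac12\pi(z)\le P^t(x,z)\le\tfrac32\pi(z)\quad\text{for all }x,z. \tag{3}$$
Then (3) holds for all $t\ge t_\infty$.

By Doeblin's decomposition, $1-\alpha_t$ is nonincreasing and submultiplicative, and it bounds the total variation distance from $P^t(x,\cdot)$ to $\pi$. Set $h=\lceil2t_*\rceil\ge4$. Markov's inequality and the mean return time formula give
$$1-\alpha_{jh}\le2^{-j},\qquad \mathbb P_x(s\notin\{X_1,\dots,X_{jh}\})\le2^{-j},\qquad n\le\max_s\frac1{\pi(s)}\le h. \tag{4}$$

## IV. Main Results

### A. Structure of universal mechanisms

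For each output $y$, define the matrix
$$F_y(M)_{xz}=\sum_{w:\,w_0=x,\;w_N=z}K(y\mid w)M(w).$$

**Theorem 1 (Commutation).** *The following are equivalent.*

1. *$K$ is private on a set of stochastic matrices of positive Lebesgue measure.*
2. *$K$ is universal.*
3. *$F_y(M)M=MF_y(M)$ for every $y$.*

*A universal mechanism always erases both $X_0$ and $X_N$.*

Thus knowing $P$ to within a small error is no better than not knowing it. Moreover, a universal mechanism that generates $Y_t$ from $X_{[0:t]}$ and its earlier outputs releases nothing, since the theorem applies to each truncation. The mechanisms of [1] have this sequential form, so a different construction is needed.

### B. Loop-excision mechanism for records of any length

We repeatedly cut out a loop whose type carries no information about its base state.

**One excision step.** The input is a path $w$ of length $p+q$, with $p\ge2$ and $2p\le q\le3p$. Position $p$ is *marked*. Put
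$$p'=\lfloor p/2\rfloor,\qquad g=p-p',\qquad L_0=p+q-4p',\qquad s=w_{p'},\qquad a=w_p.$$
Note that $L_0\ge p$ and $L_0-g\ge p'$. Define $\beta\in(0,1)$ by $(1-\beta)^{p'+1}=p^{-2}$, and let
$$\bar\gamma_a=\sum_{i=0}^{p'}\beta(1-\beta)^iM^{L_0+i}_{aa}.$$

Examine $L=L_0,\dots,L_0+p'$ in order. If $w_{[p':p'+L]}$ is a loop, of type $T$, select it and stop with probability
$$\frac{\gamma_a[T]}{A_{s,a}[T]},\qquad\text{where}\quad \gamma_a[T]=\min\Big\{\bar\gamma_a[T],\ \min_{u\in\mathcal X}A_{u,a}[T]\Big\} \tag{5}$$
and $0/0=0$. Here $A_{s,a}[T]$ is the sum, over loops $\omega$ at $s$ of type $T$ with $\omega_g=a$, of the probability that no shorter loop is selected while reading $\omega$. These numbers are defined recursively in $L$ and do not involve $P$.

If no loop is selected, the step *fails*. Otherwise, contract the selected loop to a point. The remaining path has parameters $(p',q')$ with $2p'\le q'\le3p'$, and this point is its marked position.

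**The mechanism.** Start with $p_0=\lfloor N/3\rfloor$ and $q_0=N-p_0$. Repeat the step until it fails, declaring failure also when $p<2$. Let $J$ be the number of successes, and let $(p_j,q_j)$ be the parameters after $j$ successes.

If $J=0$, erase everything. Otherwise release the positions $[p_{J-1},N-q_{J-1}]$. These consist of the initial mark and all excised loops except the last.

**Theorem 2 (Records of Any Length).** *The loop-excision mechanism is a universal window mechanism. For every $N$ and every irreducible aperiodic $P$, its expected distortion is at most $Ct_*\log^3t_*$. Moreover,*
$$c\,(t_{\rm cov}+D)\le\sup_NU_N(P)\le C\,t_*\log^3t_*. \tag{6}$$
*For each $N$, every universal window mechanism satisfies $\mathbb E[d_H]\ge c\min\{N+1,t_*\}$.*

Since $t_*\le t_{\rm cov}+D$, the bounds in (6) match up to logarithms for every chain.

### C. Decoy mechanism for long records

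A long record contains visits to rare states. We erase a few of these visits, so that the windows at the two ends need not contain any.

Let $k_{\max}$ be the largest power of two not exceeding $\sqrt N$. The *levels* are $k=k_{\max},k_{\max}/2,\dots,1$. Put $\ell_k=2nk$. If $N=0$ or $N<8\ell_{k_{\max}}$, erase everything.

Otherwise, divide the *middle* $[2\ell_{k_{\max}},N-2\ell_{k_{\max}}]$ into disjoint segments of equal size up to rounding, one for each level and one extra. Let $o$ be the most frequent state in the extra segment, with ties broken by order. Two paths of equal length *meet* if they occupy the same state after the same number of steps.

**Decoys.** Fix a level $k$ and write $\ell=\ell_k$. Let $\Gamma$ be the directed multigraph on $\mathcal X$ with the following labelled arcs:

- for each state $x$, a pair of arcs $o\to x$ and a pair of arcs $x\to o$, all of length $k$, with one arc of each pair called *spare*;
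- two *long* arcs $o\to o$, each of length $\ell-2k$.

For $s\ne b$ and $a\ne z$, fix arc-disjoint trails
$$s\to o\to o\to a,\qquad b\to o\to o\to z \tag{7}$$
that avoid spare arcs and have a long middle arc. Obtain $\Gamma_{sabz}$ by replacing these trails with two new arcs $s\to z$ and $b\to a$, each of length $\ell$.

All these multigraphs are balanced and connected, and have total length $4\ell-4k$. Fix an Euler circuit from $o$ in each. It starts with the spare arc to state $1$ for $\Gamma$, and with the spare arc to state $2$ for every $\Gamma_{sabz}$.

A *filling* assigns to each arc a path with the specified endpoints and length. For $\Gamma_{sabz}$, we also require that the paths on the two new arcs do not meet. Concatenation along the circuit identifies a filling with a loop at $o$. Let $\mathcal F_k$ be the set of all these loops. The state at time $k$ distinguishes fillings of $\Gamma$ from the others.

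Tile the segment of level $k$ with blocks of $4\ell-4k$ steps, ignoring any remainder. The *decoy* $f_k$ is the first block that belongs to $\mathcal F_k$, if one exists.

**The mechanism.** Let $u=X_{[\ell:2\ell]}$ run from $s$ to $a$, and let $u'=X_{[N-2\ell:N-\ell]}$ run from $b$ to $z$. Level $k$ *succeeds* if its decoy exists and one of the following holds:

- **(A)** $f_k$ fills $\Gamma$, and $u,u'$ meet.
- **(B)** $s\ne b$, $a\ne z$, $f_k$ fills $\Gamma_{sabz}$, and both $u,u'$ are at $o$ after $k$ steps and after $\ell-k$ steps.

Process the levels in decreasing order until one fails or none remains. If the first fails, erase everything. Otherwise let $k$ be the last successful level. Release $[2\ell_k,N-2\ell_k]$, except for the interiors of the decoys at levels at most $k$.

**Theorem 3 (Long Records).** *The decoy mechanism is universal. For every irreducible aperiodic $P$, it satisfies*
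$$\limsup_{N\to\infty}\mathbb E[d_H]\le C\,n\,t_\infty\log n. \tag{8}$$
*Conversely, for all $N\ge\max\{n,t_\infty\}$,*
$$U_N(P)\ge\max\Big\{\frac{n+1}2,\ \frac{c\,t_\infty}{\log n}\Big\}. \tag{9}$$

On a fixed alphabet, the cost for long records is therefore $\Theta(t_\infty)$. For an i.i.d. source with full support, it lies between $n/2$ and $Cn\log n$, however rare some symbols are.

The chain (1) has $D<2$, $t_{\rm hit}=t_{\rm cov}=1/\epsilon$ and $t_\infty=\Theta(\log(1/\epsilon))$. Theorems 2 and 3 give the claims made about it in the introduction.

## V. Proof of Theorems

### A. Proof of Theorem 1

Privacy at $P$ says that $F_y(P)\mathbf 1$ is a constant vector. This is a system of polynomial equations on the affine space of matrices with unit row sums. Hence statements 1 and 2 are equivalent.

If statement 3 holds and $P$ is positive, then $P$ fixes $F_y(P)\mathbf 1$, so this vector is constant. Continuity gives statement 2.

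Now assume statement 2. Give $M$ positive real entries, with Perron eigenvalue $\lambda$ and right eigenvector $r$. The matrix $P(x,z)=M_{xz}r_z/(\lambda r_x)$ is stochastic, and
$$P(w)=\lambda^{-N}M(w)\,r_{w_N}/r_{w_0}.$$
Privacy at $P$ shows that $F_y(M)r$ is a multiple of $r$. Thus $E=F_yM-MF_y$ annihilates $r$. The columns of $\operatorname{adj}(\lambda I-M)$ are multiples of $r$. It follows that every entry $B(M,\zeta)$ of $E\operatorname{adj}(\zeta I-M)$ vanishes at $\zeta=\lambda$ for all positive $M$.

The polynomial $\chi=\det(\zeta I-M)$ is irreducible over the field $\mathbb R(M)$. Otherwise Gauss's lemma gives monic factors with polynomial coefficients. Specializing $M$ to a cycle with weights $1,\dots,1,\xi$ would then factor the irreducible polynomial $\zeta^n-\xi$.

Since $\deg_\zeta B<n$, a nonzero $B$ is coprime to $\chi$. Clearing denominators in Bézout's identity would give a nonzero polynomial in $M$ that vanishes at every positive matrix. Hence $B=0$. The coefficient of $\zeta^{n-1}$ now gives $E=0$.

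Finally, take $P$ positive and let $y$ be a possible output. Both $F_y(P)\mathbf 1$ and $\pi F_y(P)$ are nonzero. By commutation, they are positive multiples of $\mathbf 1$ and $\pi$, respectively. So $F_y(P)$ has no zero row or column, which forces $y_0=y_N=*$. ∎

Call a step *hidden* in $y$ if at least one of its endpoints is erased. Factor $F_y=m_yF_y'$, where $m_y$ is the monomial of the other steps. The matrix $F_y'$ has nonnegative coefficients, and its degree is the number of hidden steps. For a universal mechanism, it also commutes with $M$.

**Lemma 1.** *Let $K$ be universal and $K(y\mid w)>0$. Suppose $y$ releases something, and let $a$ be its first released symbol. Then every state $s\ne a$ is the origin of a hidden step of $w$. In particular, $w$ visits every state, and $y$ has at least $(n+1)/2$ erasures.*

*Proof.* The vector $F'_y(P)\mathbf 1$ is constant for positive stochastic $P$, and hence for all stochastic $P$. Suppose no hidden step of $w$ starts at some $s\ne a$. Make $s$ absorbing and all other rows positive.

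The entry of $F_y'(P)\mathbf 1$ at $w_0$ is then positive. Its entry at $s$ is zero, because a compatible path from $s$ must reach $a$ through hidden steps. This is a contradiction.

For the last claim, $e$ erasures that include both ends hide at most $2e-2$ steps. ∎

### B. Proof of Theorem 2

Both privacy proofs use the following observation.

**Lemma 2.** *Suppose a procedure has $J$ successful steps and defines a summary $R_j$ on the event $\{J\ge j\}$. Assume that $R_0$ is constant and that $R_{j+1}$ determines $R_j$. If $\mathbb P_x(J\ge j,R_j=r)$ never depends on $x$, then the law of $(J,R_J)$ does not depend on $x$.*

*Proof.* Subtract $\mathbb P_x(J\ge j+1,R_j=r)$ from $\mathbb P_x(J\ge j,R_j=r)$. ∎

**Privacy.** Let $\kappa(\omega)$ be the probability that an excision step reading the loop $\omega$ selects exactly $\omega$. By (5), for every $s$,
$$\sum_{\substack{\omega\text{ a loop at }s\text{ of type }T\\ \omega_g=a}}\kappa(\omega)=\gamma_a[T]. \tag{10}$$

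After $j\ge1$ successes, let $R_j$ consist of the first $j-1$ loops $\omega_1,\dots,\omega_{j-1}$, together with the marked symbol $a$ and type $T$ of the last loop. Let $V_j$ be the remaining path.

Fix a possible value $r$ of $R_j$, and any path $v$ from $x$ of the remaining length. To recover a trajectory, insert at the mark of $v$ any loop of type $T$ that is based at the state there and has marked symbol $a$. Then reinsert the earlier loops. This lists each relevant trajectory once, so (10) gives
$$\mathbb P_x(J\ge j,R_j=r,V_j=v)=P(v)\,\gamma_a[T]P(T)\prod_{i<j}\kappa_i(\omega_i)P(\omega_i). \tag{11}$$
Here $\kappa_i$ and $\gamma_a$ use the parameters of their own steps, which are determined by $r$.

Summing over $v$ removes the dependence on $x$. The output is a function of $(J,R_J)$, so Lemma 2 proves universality.

**Distortion.** The main estimate is proved in Appendix B.

**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds. If $p\ge p^*=C_1h\log^3h$, an excision step applied to a trajectory of $P$ fails with probability at most $2p^{-2}$.*

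By (11), conditionally on $R_j$, the path $V_j$ is a trajectory of $P$. Hence $\mathbb P(J=j)\le2p_j^{-2}$ whenever $p_j\ge p^*$. Also $d_H\le8p_J+4$, including when $J=0$. Since the $p_j$ decrease geometrically,
$$\mathbb E[d_H]\le8p^*+4+\sum_{j:\,p_j\ge p^*}\frac{16}{p_j}\le Ct_*\log^3t_*.$$

**Lower bound in (6).** Inequality (2) gives $\sup_NU_N(P)\ge D$.

Take $N=\lceil t_{\rm cov}/2\rceil-1$. From some initial state, the chain fails to visit all states by time $N$ with probability greater than $1/2$. Otherwise, restarting every $N$ steps would give $t_{\rm cov}\le2N$. On this event, Lemma 1 forces complete erasure. The law of $Y$ is the same from every initial state, so $U_N(P)\ge t_{\rm cov}/4$.

**Window mechanisms.** Put $e=\mathbb E[d_H]\ge1$ and $d=\lceil4e\rceil$. If $d>N$, the claim holds. Otherwise (2) gives
$$1-\alpha_d\le1/4, \tag{12}$$
and hence $D\le2d$.

With probability at least $3/4$, there are at most $d$ erasures. Lemma 1 then shows that $X_{[0:d]}$ and $X_{[N-d:N]}$ together visit every state. For a stationary start, a union bound gives $\mathbb P_\pi(H_s\le d)\ge3/8$ for each $s$.

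By (12), $\mathbb P_x(H_s\le2d)\ge1/8$ for all $x,s$. Thus $t_{\rm hit}\le16d$, and $t_*\le Ce$. ∎

### C. Proof of Theorem 3

**Lemma 4.** *Fix $o$, a level $k$, and endpoints $s,a,b,z$. The successful triples $(u,u',f_k)$ are in bijection with all triples $(\rho,\omega,f^\circ)$ in which $\rho:s\to z$ and $\omega:b\to a$ have length $\ell_k$ and $f^\circ$ fills $\Gamma$. The bijection preserves the combined type.*

*Proof.* In case (A), exchange the tails of $u,u'$ at their first meeting, and set $f^\circ=f_k$. This is a bijection onto the triples in which $\rho,\omega$ meet.

In case (B), let $\rho,\omega$ be the paths on the new arcs of $f_k$. Obtain $f^\circ$ by removing them and placing $u,u'$ on the trails (7). This is a bijection onto the triples in which $\rho,\omega$ do not meet. Such triples exist only if $s\ne b$ and $a\ne z$.

Cases (A) and (B) are disjoint, by the choice of Euler circuits. ∎

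**Privacy.** Suppose all levels down to $k$ succeed, and apply Lemma 4 at each of them. Let the summary consist of:

- the middle, with the interiors of all decoys blanked;
- $(\omega_j,f_j^\circ)$ for the levels $j\ge k$;
- $\rho_j$ for the levels $j>k$.

This summary determines the previous one. By inverting Lemma 4 at the levels $j>k$, it also determines the output used when $k$ is the last success.

Fix a possible summary $r$. The remaining data are the existing decoys $f_j$ with $j<k$, and the concatenated path
$$V=X_{[0:\ell_k]}\;\rho_k\;X_{[N-\ell_k:N]}.$$
Every path $V$ of length $3\ell_k$ and every choice of these $f_j\in\mathcal F_j$ arise from exactly one trajectory with summary $r$. Indeed, Lemma 4 can be inverted for any endpoints of $\rho_k$. Replacing a decoy by another member of $\mathcal F_j$ changes neither $o$ nor the position of any decoy.

That trajectory has weight $\phi(r)P(V)\prod_{j<k}P(f_j)$, where $\phi(r)$ is the product of the transition probabilities recorded in $r$. Sum over these decoys and over $V$ with $V_0=x$. The result does not depend on $x$, so Lemma 2 proves universality.

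**Distortion.** If $k$ is the last successful level, then
$$d_H\le4\ell_k+\sum_{j\le k}4\ell_j\le24nk, \tag{13}$$
where the sum runs over levels. Fix $P$, let $N$ be large, and consider a level $k\ge t_\infty$.

By Lemma 6 in Appendix A, $\pi(o)\ge1/(3n)$ except with probability $o(N^{-2})$. For each fixed value of $o$, (3) shows that every second block fills $\Gamma$ with conditional probability at least $(\min_x\pi(x)/2)^{4n+3}$. There are at least $c\sqrt N/(n\log N)$ blocks. So the decoy exists except with probability $o(N^{-2})$, uniformly in $k$.

Two independent chains coincide after $t_\infty$ steps with probability at least $\frac14\sum_x\pi(x)^2\ge1/(4n)$. Hence the probability that they do not meet within $\ell_k-t_\infty$ steps is at most
$$\eta_k=2\exp\big(-k/(2t_\infty)\big).$$
Applying (3) to the gap between $u$ and $u'$ shows that these two paths fail to meet with probability at most $\frac32\eta_k$.

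Given $o$ and the position of the decoy, its law on $\mathcal F_k$ is proportional to $P(f)$. The nonmeeting pairs on the new arcs of $\Gamma_{sabz}$ have total weight at most $\frac94\eta_k\pi(a)\pi(z)$, by (3) applied to their last $t_\infty$ steps. The paths on the six arcs in (7) have total weight at least $2^{-6}\pi(o)^4\pi(a)\pi(z)$. All other arcs are shared with $\Gamma$.

Sum over $(s,a,b,z)$. When $\pi(o)\ge1/(3n)$, the decoy fails to fill $\Gamma$ with probability at most $Cn^8\eta_k$.

Thus condition (A) fails with probability at most $Cn^8\eta_k+o(N^{-2})$. Failure at the top level contributes $o(1)$ to the expected distortion. By (13),
$$\mathbb E[d_H]\le Cn\Big(t_\infty+\sum_{k\in\{1,2,4,\dots\}}k\min\{1,Cn^8\eta_k\}\Big)+o(1)\le Cn\,t_\infty\log n+o(1).$$
This proves (8).

**Lower bound.** The first term in (9) follows from Lemma 1. For the second, fix a universal mechanism, and again put $e=\mathbb E[d_H]$ and $d=\lceil4e\rceil$.

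**Lemma 5.** *If $N\ge t_\infty$, then for all $A\subseteq\mathcal X$ and all $x$,*
$$\mathbb P_x(X_0,\dots,X_{2d-1}\in A)\le6\pi(A).$$
*The same bound holds for the time reversal of $P$.*

*Proof.* Let $\mathcal Y$ be the set of outputs with at most $2e$ erasures. Its probability $\theta$ is at least $1/2$. Define
$$G(M)=\sum_{y\in\mathcal Y}m_y(P)F_y'(M).$$
This matrix commutes with $M$, has nonnegative coefficients, and has degree at most $d$. Moreover, $G(P)\mathbf 1=\theta\mathbf 1$, and $G(P)\le P^N$ entrywise.

Let $P_\zeta$ be $P$ with the rows in $A$ multiplied by $\zeta$. In the identity
$$\big(P_\zeta^{2d}G(P_\zeta)\mathbf 1\big)_x=\big(G(P_\zeta)P_\zeta^{2d}\mathbf 1\big)_x,$$
sum the coefficients of $\zeta^j$ over $j\ge2d$.

Let $Z$ count the visits to $A$ at times $0,\dots,2d-1$. The left sum is at least $\theta\,\mathbb P_x(Z=2d)$. Since $\deg G\le d$, the right sum is at most
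$$\sum_zP^N(x,z)\,\mathbb P_z(Z\ge d)\le\tfrac32\,\mathbb P_\pi(Z\ge d)\le3\pi(A).$$
This proves the first claim.

Reversing inputs and outputs produces a mechanism with matrices $F_y(M^{\top})^{\top}$. It is universal by Theorem 1, and has distortion $e$ on the reversed chain, as one sees from a stationary start. The reversed chain has the same $\pi$ and $t_\infty$, so the first claim applies to it. ∎

Order the states by stationary mass, breaking ties arbitrarily. Let $A_v$ consist of $v$ and all states below it, so that $\pi(A_v)\le n\pi(v)$. Consider the paths of length $4d$ from $x$ to $z$ whose highest state is $v$. They stay in $A_v$, and fall into two classes.

- Those that first reach $v$ at time $2d$ or later have total weight at most $6n\pi(v)\max_tP^t(v,z)$, by Lemma 5. Since $\pi(v)P^t(v,z)\le\pi(z)$, this is at most $6n\pi(z)$.
- Those that reach $v$ earlier then stay in $A_v$ for more than $2d$ steps. Reversing this final portion and applying Lemma 5 bounds their total weight by $\frac{\pi(z)}{\pi(v)}\,6n\pi(v)=6n\pi(z)$.

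Summing over $v$ gives $P^{4d}(x,z)\le12n^2\pi(z)$. Consequently,
$$\left|\frac{P^{r+4d}(x,z)}{\pi(z)}-1\right|\le12n^2(1-\alpha_r).$$
If $d\ge t_\infty$, then (9) already holds. Otherwise $d\le N$, so (12) applies, and the right side is at most $1/2$ for some $r\le Cd\log n$. Hence $t_\infty\le Ce\log n$. ∎

## VI. Discussion and Conclusion

For a known chain, the cost of hiding $X_0$ increases to $D$ and is attained by one window [1]. For an unknown chain, its peak over $N$ is governed by $t_{\rm cov}+D$, and its value on long records by $t_\infty$. Perfect privacy at bounded cost thus remains possible in a setting where strong stationary times do not exist [8].

Two gaps remain. We do not know whether logarithmic factors are necessary in (6). We also have not determined the joint dependence on $n$ and $t_\infty$ for long records. Bounds (8) and (9) match up to constants when $n$ is fixed, and up to $\log n$ when $t_\infty$ is bounded.

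## Appendix A: Two Estimates for Trajectories

The first estimate is a standard concentration bound.

**Lemma 6.** *Let $k\ge4h$. From any initial state, the number of visits to $s$ at times $0,\dots,k-1$ lies in $[k\pi(s)/2,\,3k\pi(s)]$ with probability at least $1-C\exp(-ck/h)$.*

*Proof.* Let $R$ be the return time to $s$, with mean $\mu=1/\pi(s)\le h$. By (4), $\mathbb P(R>r+jh)\le2^{-j}\mathbb P(R>r)$. Summation by parts gives
$$\mathbb E\big[R^2\exp(R/2h)\big]\le Ch\sum_{j\ge0}(j+1)^2\exp(j/2)\,2^{-j}\sum_{r=0}^{h-1}\mathbb P(R>r)\le Ch\mu.$$
Thus $\mathbb E\exp(\lambda R)\le\exp(\lambda\mu+C\lambda^2h\mu)$ for $|\lambda|\le1/(2h)$. For a sum $S_m$ of $m$ independent return times, Chernoff's bound gives
$$\mathbb P(|S_m-m\mu|\ge m\mu/2)\le2\exp(-cm\mu/h).$$
For the upper bound on visits, take $m=\lceil2k/\mu\rceil$. For the lower bound, take $m=\lfloor k/(2\mu)\rfloor$ and use (4) to bound $\mathbb P(H_s\ge k/4)$. ∎

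For a polynomial $f$, define $\|f\|=\sum_T|f[T]|\,P(T)$. This seminorm is submultiplicative. The next lemma says that the combined type of two long paths reveals little about how their endpoints are paired.

**Lemma 7.** *If $i,j,i',j'\ge k$ and $i+j=i'+j'$, then for all states $x,a,b,z$,*
$$\big\|M^i_{xa}M^j_{bz}-M^{i'}_{xz}M^{j'}_{ba}\big\|\le\varepsilon_k:=C\exp\Big(-\frac{ck}{h\log h}\Big).$$

*Proof.* Put
$$\delta_k=\max_{x,b}\frac12\sum_{a,z}\big\|M^k_{xa}M^k_{bz}-M^k_{xz}M^k_{ba}\big\|.$$
Starting from $i_1=\min(i,i')-k$, one finds nonnegative integers with
$$i=i_1+k+i_2,\quad j=j_1+k+j_2,\quad i'=i_1+k+j_2,\quad j'=j_1+k+i_2.$$
Expanding the matrix powers at these cut points bounds the norm in the lemma by $2\delta_k$. We have $\delta_k\le1$, and the Cauchy–Binet formula gives $\delta_{k+k'}\le\delta_k\delta_{k'}$. It therefore suffices to find $k\le Ch\log h$ with $\delta_k\le1/2$.

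Run independent chains $X,X'$ from $x,b$ for $k$ steps, and let $T$ be their combined type. The expression maximized in $\delta_k$ is the total variation distance between $(T,X_k,X'_k)$ and $(T,X'_k,X_k)$.

*Exchanging loops.* Fix a state $o$ and put $B=3h$. Generate a random loop at $o$ as follows. Run for $U$ steps, where $U$ is independent and uniform on $\{B,\dots,2B-1\}$, and then continue until the chain is at $o$. Take independent copies $\omega_r^0,\omega_r^1$ of this loop and independent fair bits $\xi_r$, for $r=1,\dots,m$.

Construct $X,X'$ by first running them until they hit $o$, at times $\sigma,\sigma'$. Append the loops $\omega_r^{\xi_r}$ to $X$ and the loops $\omega_r^{1-\xi_r}$ to $X'$, ending at times $\tau,\tau'$. Finally, append independent chains $Z,Z'$ started at $o$. The strong Markov property shows that this gives the required joint law.

We have $\mathbb E[\tau+\tau']\le15mh$. With $k=60mh$, it follows that $\mathbb P(\tau+\tau'>k)\le1/4$.

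Let $\mathcal G$ consist of the two initial segments and all the loops $\omega_r^0,\omega_r^1$. It determines $\tau+\tau'$ and the combined type up to times $\tau,\tau'$. On the event $\tau+\tau'\le k$, the triple $(T,X_k,X_k')$ is a function of $(\mathcal G,\tau,Z,Z')$. Substituting $(\mathcal G,\tau',Z',Z)$ preserves $T$ and exchanges the endpoints. The distance to be bounded is therefore at most $1/4+\mathbb Ev$, where
$$v=\mathbf 1\{\tau+\tau'\le k\}\;d_{\rm TV}\big(\mathcal L(\tau\mid\mathcal G),\mathcal L(\tau'\mid\mathcal G)\big).$$

*Smoothing the lengths.* The two conditional laws differ by the shift $\sigma-\sigma'$. Write $\mathrm e(\theta)$ for the standard complex exponential of period one, and let $\Delta_r$ be the length of $\omega_r^1$ minus that of $\omega_r^0$. Cauchy–Schwarz and Parseval give
$$v^2\le\frac k4\int_{-1/2}^{1/2}\big|1-\mathrm e(\theta(\sigma-\sigma'))\big|^2\prod_{r=1}^m\left|\frac{1+\mathrm e(\theta\Delta_r)}2\right|^2d\theta. \tag{14}$$
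The factors in the integrand are independent. By (4), the first has mean at most $\min\{4,Ch^2\theta^2\}$. Each other factor has mean $(1+|\varphi(\theta)|^2)/2$, where $\varphi(\theta)$ is the mean of $\mathrm e(\theta\cdot\text{loop length})$.

Given $U$, the state after $U$ steps is within $1/8$ of stationarity. Hence
$$|\varphi(\theta)|\le|\mathbb E\,\mathrm e(\theta U)|+\frac14\le\frac1{2B|\theta|}+\frac14\le\frac12\qquad\text{for }\ \frac2B\le|\theta|\le\frac12.$$
For $0<|\theta|<2/B$, choose an integer $l$ with $l|\theta|\in[2/B,4/B]$. We have $1-|\varphi(\theta)|^2=\frac12\mathbb E|1-\mathrm e(\theta\Delta_1)|^2$ and $|1-\mathrm e(lt)|\le l\,|1-\mathrm e(t)|$. Therefore
$$1-|\varphi(\theta)|^2\ge l^{-2}\big(1-|\varphi(l\theta)|^2\big)\ge ch^2\theta^2.$$

Taking expectations in (14) now gives
$$\mathbb Ev^2\le Ck\Big((5/8)^m+\int_{\mathbb R}h^2\theta^2\exp(-cmh^2\theta^2)\,d\theta\Big)\le C\big(mh(5/8)^m+m^{-1/2}\big).$$
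For $m=\lceil C_0\log h\rceil$ with $C_0$ large, this is at most $1/16$. Thus $\mathbb Ev\le1/4$ and $\delta_k\le1/2$. ∎

## Appendix B: Proof of Lemma 3

Inequalities between polynomials, and positive parts $f_+$, are taken coefficient by coefficient.

Let $\gamma_a=\sum_T\gamma_a[T]M(T)$. By (10), the success probability is $\sum_a\gamma_a(P)$. Since $\operatorname{tr}P^L\ge\alpha_L$ and $L_0\ge p$, we have $\sum_a\bar\gamma_a(P)\ge(1-p^{-2})\alpha_p$. Thus
$$\mathbb P(\text{failure})\le p^{-2}+(1-\alpha_p)+\sum_a\|\bar\gamma_a-\gamma_a\|. \tag{15}$$

Fix $a,s$ and $L=L_0+i$, where $0\le i\le p'$. Set
$$W=M^g_{sa}M^{L-g}_{as},\qquad V_j=M^j_{ss}M^{L-j}_{aa}.$$
Write $f^{(L)}$ for the degree-$L$ part of $f$. Decomposing according to an earlier selection, and using (10), gives
$$A_{s,a}^{(L)}=W-\sum_{j=1}^i\gamma_a^{(L-j)}M^j_{ss}.$$
Since $\gamma_a\le\bar\gamma_a$, definition (5) implies
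$$(\bar\gamma_a-\gamma_a)^{(L)}\le\sum_s(E_{s,a,L})_+,\qquad E_{s,a,L}=\sum_{j=0}^i\beta(1-\beta)^{i-j}V_j-W. \tag{16}$$

Choose $k=\lfloor p/(24\log p)\rfloor$. As $\beta\le4\log p/p$, we have $\beta k\le1/6$. For $C_1$ large, we also have $4h\le k\le p'$ and $3k\le L$.

**Terms with $j\ge k$.** Let $\varrho=(1-\beta)^{\max(i-k+1,0)}$. The weights in (16) with $j\ge k$ sum to $1-\varrho$, and each remaining weight is at most $\beta\varrho$. Hence
$$E_{s,a,L}\le\sum_{j=k}^i\beta(1-\beta)^{i-j}(V_j-W)+\varrho\Big(\beta\sum_{j<k}V_j-W\Big).$$
Lemma 7 gives $\|V_j-W\|\le\varepsilon_k$ for $k\le j\le i$. Comparing with $V_k$, it also gives $\|W-\overline W\|\le2\varepsilon_k$, where
$$\overline W=\frac1k\sum_{t=k}^{2k-1}M^t_{as}M^{L-t}_{sa}.$$
Therefore
$$\|(E_{s,a,L})_+\|\le3\varepsilon_k+\Big\|\Big(\beta\sum_{j<k}V_j-\overline W\Big)_+\Big\|. \tag{17}$$

**Terms with $j<k$.** The polynomial $V_j$ counts pairs consisting of a loop at $a$ of length $L-j$ and a loop at $s$ of length $j$. Over all $j<k$, the pairs whose first loop has not reached $s$ by time $k$ have total weight at most $k\,\mathbb P_a(H_s>k)$.

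For every other pair, insert the second loop at the first visit of the first loop to $s$. This preserves the type and produces a loop $\eta$ at $a$ of length $L$. The pair is determined by $(\eta,j)$, and $\eta$ is at $s$ at time $H_s+j$. Thus $\eta$ arises at most $N_1(\eta)$ times, where $N_1$ counts the visits to $s$ during $[H_s,H_s+k)$ if $H_s\le k$, and is zero otherwise.

The polynomial $\overline W$ gives $\eta$ multiplicity $N_2(\eta)/k$, where $N_2$ counts the visits to $s$ during $[k,2k)$. Since $\beta k\le1/6$ and $N_1\le k$, the last norm in (17) is at most
$$\mathbb P_a(H_s>k)+\mathbb P_a(N_1>6N_2)\le C\exp(-ck/h).$$
Here we used (4), and applied Lemma 6 to the chain restarted at $H_s$ and at $k$.

Sum (17) over $a,s,L$, and use $n\le h\le p$ in (15). We obtain
$$\mathbb P(\text{failure})\le p^{-2}+Cp^3\exp\Big(-\frac{cp}{h\log h\,\log p}\Big).$$
For $p\ge C_1h\log^3h$, the ratio $p/(h\log h\,\log^2p)$ exceeds any prescribed absolute constant once $C_1$ is large enough. The second term is then at most $p^{-2}$. ∎
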